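# Lower Bounds for Two-Echelon Lot-Sizing with Capacitated Inbound and Outbound Vehicles and Concave Costs

Claude

*Autonomous unpublished manuscript*

A product moves from a supplier through a warehouse to a retailer over $T$ periods. It is carried by $m\ge1$ inbound and $n\ge1$ outbound vehicles of stationary capacities, and all costs are time-varying concave functions. Kulkarni and Bansal report running times from $O(T^{10})$ to $O(T^{16})$ for four such problems. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the best possible exponent to within one. For every fixed fleet size $K=m+n$ and every $\delta>0$, no algorithm runs in $O(T^{2K+2-\delta})$ time, even for explicitly listed piecewise linear costs, whereas $O(T^{2K+3}\log T)$ time suffices. With one vehicle in each echelon, the best exponent thus lies between 6 and 7. We also prove, without any hypothesis, that $\Theta(T^{K+3})$ evaluations of the cost functions are necessary and sufficient. Both lower bounds use nonlinear holding costs.

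*Key words:* two-echelon lot-sizing, capacitated vehicles, concave costs, Strong Exponential Time Hypothesis, oracle complexity

---

## 1. Introduction

A warehouse that receives and dispatches goods by truck has to coordinate two fleets. When the truck sizes differ, full inbound loads do not divide into full outbound loads, and the remainders are held as inventory at the warehouse or at the retailer. The two-echelon lot-sizing (2-ELS) problem asks for the cheapest way to manage these shipments and inventories.

For a fixed fleet the problem is polynomially solvable, but the known polynomials have high degree. We ask how much of this degree is unavoidable. Under SETH, each additional vehicle costs a factor of about $T^2$. In a single echelon, a factor of $T$ per capacity is enough (Papadopoulos 2026).

### 1.1. Problem Definition and Contributions

Let $d_t\ge0$ be the demand in period $t\in\{1,\dots,T\}$, and let $s^1_t$ and $s^2_t$ be the warehouse and retailer inventories at the end of that period. Inbound vehicle $i$ carries $x^{1,i}_t$ and outbound vehicle $j$ carries $x^{2,j}_t$. Problem $\mathcal P(m,n)$ is

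$$
\begin{aligned}
\text{Minimize }\ &\sum_{t=1}^T\Big(h^1_t(s^1_t)+h^2_t(s^2_t)+\sum_{i=1}^m p^{1,i}_t(x^{1,i}_t)+\sum_{j=1}^n p^{2,j}_t(x^{2,j}_t)\Big)\\
\text{s.t. }\ & s^1_t=s^1_{t-1}+\sum_i x^{1,i}_t-\sum_j x^{2,j}_t,\qquad s^2_t=s^2_{t-1}+\sum_j x^{2,j}_t-d_t,\\
&0\le x^{1,i}_t\le C^i_p,\qquad 0\le x^{2,j}_t\le C^j_r,\qquad s^1_t,s^2_t\ge0,
\end{aligned}
$$

with zero initial and final inventories. All cost functions are concave, and nonnegative setup costs are absorbed into the functions $p$. Throughout, $m,n\ge1$ are fixed, $K=m+n$, and hidden constants may depend on $K$.

**Contributions of this paper.** We prove the following for general time-varying concave costs.

(i) Under SETH, $\mathcal P(m,n)$ has no $O(T^{2K+2-\delta})$ time algorithm for any $\delta>0$ (Theorem 1). This is the main result.

(ii) If the costs are available only through evaluations, every algorithm needs $\Omega(T^{K+3})$ of them (Theorem 2).

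(iii) A dynamic program assembled from known techniques takes $O(T^{2K+3}\log T)$ operations and $O(T^{K+3})$ evaluations (Theorem 3).

Table 1 applies these results to the four problems of Kulkarni and Bansal. The suffix "O" means that each echelon also has an uncapacitated outsourcing option.

| Problem | $(m,n)$ | Kulkarni and Bansal | Time (Theorem 3) | Exponent under SETH is at least | Evaluations |
|---|---|---|---|---|---|
| 2-ELS-PCTC | $(1,1)$ | $O(T^{10})$ | $O(T^7\log T)$ | $6$ | $\Theta(T^5)$ |
| 2-ELS-PC2TC | $(1,2)$ | $O(T^{13})$ | $O(T^9\log T)$ | $8$ | $\Theta(T^6)$ |
| 2-ELS-2PCTC | $(2,1)$ | $O(T^{16})$ | $O(T^9\log T)$ | $8$ | $\Theta(T^6)$ |
| 2-ELS-PCTC-O | $(1,1)$ | $O(T^{13})$ | $O(T^7\log T)$ | $6$ | $\Theta(T^5)$ |

**Table 1.** Upper and lower bounds for general concave costs

**Significance of the results in Table 1.** The time lower bound applies to all algorithms, not only to dynamic programs. It does not come from the size of the input, since the hard instances consist of $O(T^{K+2})$ numbers of $O(\log T)$ bits. It also shows that, under SETH, combining the cost values takes polynomially longer than obtaining them.

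### 1.2. Key Features of the Hard Instances

The two inventories store parts of a truth assignment, and the holding costs act as lookup tables that test clauses. Any table becomes concave after a large multiple of $x^2$ is subtracted from it. The difficulty is to pay these squares back exactly, in $\Theta(T)$ periods, using only concave costs and without erasing the inventories.

We do this in three stages. First we obtain coarse tables at the warehouse. These control the shipments well enough to give arbitrary tables at the retailer. The retailer tables then supply the missing term for arbitrary tables at the warehouse.

**Organization of the paper.** Section 2 reviews related work, and Section 3 develops tools for constructing instances. Section 4 gives the time lower bound. Section 5 gives the evaluation lower bound and the algorithm, and Section 6 concludes.

## 2. Literature Review

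**Single-Echelon Problems.** Florian and Klein (1971) solved the problem with one stationary capacity in $O(T^4)$ time. Kulkarni and Bansal (2022) obtained $O(T^{2K+3})$ for $K$ modules. Aggarwal and Park (1993) applied Monge matrix searching to lot-sizing. Papadopoulos (2026) used it to reach $O(T^{k+2})$ expected time for piecewise concave production costs with $k$ stationary breakpoints. Mehiri et al. (2026) give a general account of dynamic programming over cumulative production levels. Our algorithm combines these two ideas.

**Multi-Echelon Problems.** With one inbound capacity and uncapacitated outbound transportation, van Hoesel et al. (2005) obtained $O(T^7)$ and Hwang et al. (2016) obtained $O(T^6)$. Ahmed et al. (2016) studied concave cost flows on grids. They proved polynomial solvability for a fixed number of rows and capacities when sources and sinks occupy at most two rows, which covers 2-ELS-PCTC with exponent 25. They also proved NP-hardness for several extensions. The problems in Table 1 are taken from the preprint of Kulkarni and Bansal.

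**Lower Bounds.** The closest lower bound we know is due to Heeger and Hermelin (2024). It concerns minimizing the weighted number of tardy jobs, a relative of single-echelon lot-sizing. With $k$ distinct processing times, they exclude exponents $o(k/\log k)$ under the Exponential Time Hypothesis. Like them, we store choices in the digits of a cumulative quantity. Their bound is asymptotic in $k$ and gives no exponent for a particular $k$.

SETH (Impagliazzo and Paturi 2001) implies that, for every $\gamma>0$, satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses cannot be decided in $2^{(1-\gamma)\nu}\mathrm{poly}(\nu,\mu)$ time. We use only this consequence. Splitting the variables into groups and listing the assignments of each group is the method of Williams (2005).

## 3. Building Blocks for Hard Instances

Let $B\ge4$ be a power of two, and put
$$C=B^K,\qquad E=B^{K-1},\qquad c_k=C+B^k\quad(1\le k<K),\qquad c_K=C.$$
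The $K$ capacities are $c_1,\dots,c_K$. The *main inbound vehicle* has capacity $c_{K-1}=C+E$, and the *main outbound vehicle* has capacity $c_K=C$. The other capacities fill the remaining places in the two fleets in any way.

All our horizons have $\Theta(B)$ periods and total demand $O(B^{K+1})$. Demands are multiples of a unit $\eta$, where $\eta=1$ in Section 4 and $\eta=1/B$ in Section 5.1. All numbers used are bounded by $B^{O(1)}$ and have a common denominator $B^{O(1)}$. The phrase "every function" refers to functions with such values.

### 3.1. Definitions and Characteristics of Legal Plans

We fix the horizon and the demands first, and design the costs afterwards.

**Definition 1 (Plan and charge).** *A plan is a feasible solution whose shipments are multiples of $\eta$. A charge is a sum of concave functions, each of one shipment or one end-of-period inventory.*

**Definition 2 (Rules and chargeable functions).** *Initially all plans are legal. A function of the plan is chargeable if it agrees with some charge on all legal plans. A rule is a chargeable function that is nonnegative on all legal plans. Imposing the rule makes illegal the plans on which it is positive.*

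Affine functions are chargeable, as are nonnegative combinations of chargeable functions. A chargeable function remains so when more rules are imposed. We impose rules in a bounded number of *rounds*, each of which may contain many rules.

The first round consists of basic rules. A vehicle with capacity $c$ and load $x$ is made *idle* by the rule $x$ and *full* by the rule $c-x$. It is made *optional*, meaning idle or full, by the rule $\min\{x,c-x\}$. A vehicle with no rule is *free*. The rule $s^1_t$ empties the warehouse. Unless stated otherwise, vehicles are idle and demands are zero. Outsourcing options, if present, are always idle.

**Lemma 1.** *Suppose that a legal plan exists and that $F$ is chargeable. Then there are an instance and a known constant $\Gamma$ such that every legal plan costs $\Gamma+F$, and the optimal cost is $\Gamma$ plus the minimum of $F$ over legal plans. The costs are increasing, concave and piecewise linear, vanish at zero, and have breakpoints at multiples of $\eta$. All numbers have $O(\log B)$ bits.*

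*Proof.* Represent $F$ and all rules by charges. Let $R_1,\dots,R_k$ be the sums of the rules in the successive rounds. On plans, $F$ and the $R_i$ take values in $\frac1\Delta\mathbb Z\cap[-A,A]$ for some positive integers $A,\Delta=B^{O(1)}$. Put $M=4A\Delta$ and use the objective
$$F+\sum_{i=1}^kM^{k+1-i}R_i.$$
On an illegal plan, the first nonzero $R_i$ is at least $1/\Delta$. The objective is then at least $4AM^{k-i}-2AM^{k-i}\ge2A$, which exceeds its value on every legal plan.

Replace each concave function by its linear interpolation between multiples of $\eta$. The minimum over all feasible solutions is attained at a vertex of the flow polytope, and every vertex is a plan.

Finally, add $\Lambda s$ to each holding cost, $\Lambda tx$ to each inbound cost in period $t$, and $\Lambda x$ to each outbound cost. This adds a constant to the objective, because total inbound and outbound volumes are fixed and
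$$\sum_t(s^1_t+s^2_t)=\sum_t(T-t+1)\Big(\sum_ix^{1,i}_t-d_t\Big).$$
For a suitable $\Lambda=B^{O(1)}$, all slopes become at least 1. Subtract from each function its value at zero. □

**Lemma 2.** *If an inventory $x$ is an integer on all legal plans and $x^2$ is chargeable, then every function of $x$ is chargeable.*

*Proof.* For $\Lambda\ge2\max|f|$, the second differences of $f(x)-\Lambda x^2$ on the integers are nonpositive. Its linear interpolation is therefore concave. Add the chargeable function $\Lambda x^2$. □

### 3.2. Charging a Piecewise Linear Function of the Retailer Inventory

A *segment* is a run of consecutive periods. We write $(w,z)$ for warehouse inventory $w$ and retailer inventory $z$.

**Lemma 3 (Merging segment).** *Let $\Theta\subseteq[0,BC]$ consist of $O(B)$ multiples of $\eta$. There is a segment of $\Theta(B)$ periods such that:*

*(a) a legal plan that enters with $(w,z)$ leaves with $(0,w+z)$;*

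*(b) the rules of the segment can be obeyed whenever $w,z\le BC$;*

*(c) every continuous piecewise linear function of $z$ whose slope increases only at points of $\Theta$ is chargeable.*

*Proof.* Let $0=\theta_0<\dots<\theta_q=BC$ list the points of $\Theta$ and the multiples of $C$ in $[0,BC]$. In period $i=1,\dots,q$ of the segment, the main inbound vehicle is full, the main outbound vehicle is free, and the demand is $\theta_i-\theta_{i-1}\le C$.

The retailer inventory $z_i$ after period $i$ is at least $(z-\theta_i)^+$. Hence $z_i-(z-\theta_i)^+$ is a nonnegative charge, and we impose it as a rule. It is obeyed by shipping just in time, which the inbound loads make possible. Each $(z-\theta_i)^+$ now equals an inventory and is therefore chargeable. A function as in (c) is a nonnegative combination of these terms plus a concave function of $z$.

Append $B+2q$ periods in which the main outbound vehicle is free. In the last one, empty the warehouse and place demand $q(C+E)-BC\ge0$. This gives (a). If $w\le BC$, the warehouse never holds more than $(B+2q)C$, which gives (b). □

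### 3.3. Charging an Arbitrary Function at the Ends of the Horizon

**Lemma 4 (Opening and closing segments).** *There is an opening segment of $\Theta(B)$ periods whose legal passages lead from $(0,0)$ to exactly the states $(0,z)$ with $z\in\{0,\dots,B^{K+1}-1\}$. There is a closing segment of $\Theta(B)$ periods whose legal passages lead from exactly these states $(0,z)$ to $(0,0)$ at the end of the horizon. In both cases, every function of $z$ is chargeable.*

*Proof.* An *offer* of a vehicle takes two periods and ends with an empty warehouse.

- An inbound vehicle is optional in the first period, and the main outbound vehicle is free in both.
- An outbound vehicle is optional in the second period, and the main inbound vehicle is free in both.

Since $c_k\le2C$, an offer of vehicle $k$ lets the plan add either $0$ or $c_k$ to the retailer inventory.

For $1\le k\le K$, *shift $k$* consists of $2B$ offers of vehicle $k$ and $2B$ offers of vehicle $K$, with demand $B(c_k+C)$ in its last period. It changes the inventory by $ac_k+a'C$ for any chosen integers $|a|,|a'|\le B$. Every such change is a multiple of $B^k$. Every change $aB^k$ with $|a|\le B$ that leaves the inventory nonnegative is possible: take $a'=-a$ if $k<K$, and $a'=0$ if $k=K$.

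For $0\le k\le K$, *test $k$* is a merging segment with breakpoints $iB^k$ and $(i+1)B^k-1$ for $0\le i<B$. Let $z_k$ be the retailer inventory on entering it. Using Lemma 3(c), impose the rules $(z_k-B^{k+1}+1)^+$ and $\operatorname{dist}(z_0,\{0,\dots,B-1\})$.

The opening segment starts with one period in which both main vehicles are free and the warehouse is emptied. It continues with test 0, shift 1, test 1, …, shift $K$, test $K$. The closing segment has the same tests and shifts in reverse order, followed by one period with both main vehicles free and demand $B$.

In both cases, a legal passage has $z_k=z\bmod B^{k+1}$ for the integer $z=z_K$, and every $z$ in the stated range is possible. The function $\varphi_k(x)=x^2-(x\bmod B^k)^2$ is affine on the integers of each interval $[iB^k,(i+1)B^k-1]$. So $\varphi_k(z_k)$ is chargeable by Lemma 3(c). The sum $\sum_{k=0}^K\varphi_k(z_k)$ telescopes to $z^2$, and Lemma 2 applies. □

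## 4. Lower Bound on the Running Time

Consider a CNF formula with $\mu$ clauses and $\nu=(2K+2)\lambda$ variables, adding dummy variables if necessary. Let $N=2^\lambda$. Split the variables into three groups of sizes $(K+1)\lambda$, $K\lambda$ and $\lambda$. The retailer will store an assignment of the first group, and the warehouse one of the second. The horizon will run through all $N$ assignments of the third.

Let $B$ be the least power of two with $B\ge64N(\mu+1)$ and $B\ge12K\log_2B$. Let $\eta=1$.

### 4.1. The Planning Horizon

The horizon has four parts.

1. An opening segment, which ends in a state $(0,u)$.
2. A *ramp* of $4N$ periods. In each, the main inbound vehicle is free, the main outbound vehicle is full, and the demand is $C$. The ramp ends in a state $(\ell,u)$.
3. A sequence of $S$ *switches*, each consisting of the seven periods in Table 2.
4. A merging segment, which ends in a state $(0,v)$, followed by a closing segment.

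| Periods | Main inbound vehicle | Main outbound vehicle | Demand |
|---|---|---|---|
| 1, 2 | full | idle | 0 |
| 3, 4 | idle | optional ($y$ loads in total) | 0 |
| 5 | optional ($b$ loads) | idle | 0 |
| 6 | idle | optional ($y'$ loads) | 0 |
| 7 | idle | full | $2C$ |

**Table 2.** A switch

The switches are grouped into pairs, and the pairs into *sessions*. A session consists of a *first pair*, some pairs called *queries*, and a *last pair*. The final period of each query has an extra demand $C$, and the final period of each last pair has an extra demand $2C$.

There is one *calibration session*, with $\log_2E$ queries. There is also one session for each assignment of the third group, with one query for each clause that this assignment does not satisfy. Thus $S\le4+2K\log_2B+N(2\mu+4)$, and the choice of $B$ gives
$$4N+3S+3\le B.\tag{1}$$

Assignments of the first two groups will be encoded by integers in
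$$
\begin{aligned}
U&=\{x:\ 0\le x<4NC,\ \ \lfloor x/C\rfloor\equiv0\ (\mathrm{mod}\ 4),\ \ x\bmod E<E/4\},\\
L&=\{4aE+x:\ 0\le a<N,\ \ E/4\le x<E/2\}.
\end{aligned}
$$
Here $|U|=NC/4\ge N^{K+1}$ and $|L|=NE/4\ge N^K$.

### 4.2. The Rules

We first impose the basic rules and the rules of Lemmas 3 and 4. Let $w_0=\ell$, and let $w_i$ be the warehouse inventory after switch $i$. Put
$$e=u\bmod E,\qquad \rho=\ell\bmod E,\qquad r=v\bmod E.$$
All loads and demands in the switches are multiples of $E$. Hence $w_i\bmod E=\rho$ for all $i$, and $v\equiv u+\ell\pmod E$.

**Step 1. The two ends and the ramp.** By Lemma 4, we may impose $u\in U$ and $r\ge E/4$. Then $e<r$, and so
$$\rho=r-e.\tag{2}$$
Both $\rho$ and $-\rho$ are therefore chargeable.

During the ramp, the warehouse inventory grows by at most $E$ per period. Thus $\ell\le4NE$, and the inventory $i$ periods before the end of the ramp is at least $(\ell-iE)^+$. The excess is a nonnegative charge, and we impose it as a rule for $0<i<4N$. Every $\ell\in\{0,\dots,4NE\}$ remains attainable, and each $(\ell-iE)^+$ becomes chargeable. Consequently $H(\ell)$ is chargeable, where
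$$H(x)=Ex+2E\sum_{i\ge1}(x-iE)^+=x^2+(x\bmod E)\big(E-(x\bmod E)\big).\tag{3}$$
This is the convex function that interpolates $x^2$ at the multiples of $E$.

**Step 2. Coarse functions of the warehouse inventory.** Let $I_i$ and $O_i$ count the inbound and outbound loads in the first $i$ switches. Then
$$w_i=\ell+I_iE+(I_i-O_i)C,\qquad \ell+I_iE\le(4N+3S)E\le C-3E,$$
by (1). Since $w_i\ge0$, the affine function $I_i-O_i$ is nonnegative. Impose it as a rule for every $i$. Each switch now satisfies
$$y+y'=1+b,\qquad w_i=w_{i-1}+(2+b)E\le C-3E.\tag{4}$$

For switch $i$, write $w=w_{i-1}$. Let $\hat w=w+2E+(2-y)C$ be the warehouse inventory after its fourth period, and consider the charge
$$Q_i=4Ew+4E^2+y+(2EC+E^2-2)\,b+2E\min\{\hat w-C,\,0\}.$$
By (4), only four cases can occur.

| $(y,b)$ | $Q_i-(w_i^2-w_{i-1}^2)$ |
|---|---|
| $(0,0)$ | $0$ |
| $(2,1)$ | $0$ |
| $(1,0)$ | $1$ |
| $(1,1)$ | $2E(C-w)-4E^2-1\ \ge\ 2E^2-1$ |

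All $w_i$ have the same residue modulo $E$, so (3) gives
$$H(\ell)+\sum_{i=1}^SQ_i-H(w_S)=\sum_{i=1}^S\big(Q_i-(w_i^2-w_{i-1}^2)\big)\ge0.$$
The left side is chargeable, because $-H$ is concave. Impose it as a rule. This forces $y=2b$ in every switch, and it makes $H(w_i)=H(\ell)+Q_1+\dots+Q_i$ chargeable for every $i$.

Call a function on the integers *cellwise affine* if it is affine on each cell $\{aE,\dots,aE+E-1\}$.

**Lemma 5.** *For $0\le i\le S$, every cellwise affine function of $w_i$ is chargeable.*

*Proof.* The second differences of a cellwise affine $f$ vanish except at points $x\equiv0,-1\pmod E$. The function $G(x)=H(x)-(x\bmod E)$ has second difference $E$ at these points and $0$ elsewhere. Hence $f-\Lambda G$ has a concave interpolation for $\Lambda\ge4\max|f|$. Moreover, $G(w_i)=H(w_i)-\rho$ is chargeable. □

**Step 3. Storing two bits.** Let $b_i$ be the value of $b$ in switch $i$, and let $g_iC$ be the total extra demand in the first $i$ switches. Put $j_i=b_1+\dots+b_i-g_i$. The state after switch $i$ is
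$$\big(\ell+(2i+g_i+j_i)E,\ \ u+j_iC\big).\tag{5}$$

By Lemma 5, we may impose $\lfloor\ell/E\rfloor\equiv0\pmod4$. The cell of $w_i$ then determines $j_i\bmod4$. Using Lemma 5 again, require $j_i$ to be even after every first pair and every query, and divisible by 4 after every last pair.

Suppose that a session starts with $j=0$.

- The first pair has $b$-values $(\kappa,\kappa)$ for some $\kappa\in\{0,1\}$, and gives $j=2\kappa$.
- A query changes $j$ by $-1$, $0$ or $1$, and hence by $0$. Its $b$-values are $(\beta,1-\beta)$ for some $\beta\in\{0,1\}$.
- The last pair leaves $-2\le j\le2$, and hence $j=0$. Its $b$-values are $(1-\kappa,1-\kappa)$.

By induction, every session has this form. We call $\kappa$ the *session bit* and $\beta$ the *query bit*.

Conversely, every choice of $u\in U$, $\ell\in L$, session bits and query bits is realized by a plan that obeys all rules so far. Each switch is feasible with $(y,y',b)=(0,1,0)$ or $(2,0,1)$, and $j$ is never negative. Also $r=e+\rho\in[E/4,3E/4)$, and $v=u+w_S<(4N+1)C\le B^{K+1}$.

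**Step 4. Arbitrary functions of the retailer inventory.** Fix a query with bit $\beta$ in a session with bit $\kappa$.

**Lemma 6.** *Every function of $(u,\kappa,\beta)$ is chargeable.*

*Proof.* Consider three retailer inventories: $\sigma$ between the two switches of the query, $\sigma'$ after the fourth period of its second switch, and $\sigma''$ after the fourth period of the session's last switch. Since $y=2b$,
$$\sigma=u+(2\kappa+\beta)C,\qquad \sigma'=u+(2\kappa+2-\beta)C,\qquad \sigma''=u+(3-\kappa)C.$$
The three offsets, weighted by $1$, $1$ and $4$, sum to $14C$ whatever the bits are. Therefore
$$\sigma^2=6u^2+28Cu+\psi(\kappa,\beta)-(\sigma')^2-4(\sigma'')^2,$$
where $\psi=C^2\big[(2\kappa+\beta)^2+(2\kappa+2-\beta)^2+4(3-\kappa)^2\big]$.

The terms in $u$ are chargeable by Lemma 4. The cell of the warehouse inventory between the two switches determines $2\kappa+\beta$, so $\psi$ is chargeable by Lemma 5. The last two terms are concave. By Lemma 2, every function of $\sigma$ is chargeable. Finally, $\sigma$ determines $(u,\kappa,\beta)$, because $\lfloor u/C\rfloor$ is divisible by 4. □

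**Step 5. Arbitrary functions of the warehouse inventory.** Let $\beta_0,\beta_1,\dots$ be the query bits of the calibration session. By Lemma 6, we may require $\beta_k$ to be the $k$th binary digit of $e$. Then $e=\sum_k2^k\beta_k$.

**Lemma 7.** *For every query, every function of $(\ell,\kappa,\beta)$ is chargeable.*

*Proof.* By (2),
$$\rho^2=r^2-e^2-2e\rho=r^2-e^2-\sum_k2^{k+1}\beta_k\rho.$$
The terms $r^2$ and $-e^2$ are chargeable by Lemma 4. In the middle of calibration query $k$, the cell of the warehouse inventory determines $\beta_k$, and its position in the cell is $\rho$. So $-\beta_k\rho$ is a cellwise affine function of that inventory. By Lemma 5, $\rho^2$ is chargeable.

By (3), $w_i^2=H(w_i)-E\rho+\rho^2$ is now chargeable for every $i$. By Lemma 2, so is every function of $w_i$. In the middle of a query, $w_i$ determines $(\ell,\kappa,\beta)$ by (5). □

Lemmas 6 and 7 let each query test a clause against both inventories. This yields the main result.

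**Theorem 1.** *Fix $m,n\ge1$, $K=m+n$ and $\delta>0$. Under SETH, no word-RAM algorithm solves $\mathcal P(m,n)$ in $O(T^{2K+2-\delta})$ time. This holds even for increasing concave piecewise linear costs that are listed explicitly by $O(T^{K+2})$ numbers, with all input numbers of $O(\log T)$ bits. It also holds when outsourcing options are added.*

*Proof.* See Appendix A.

## 5. Number of Cost Evaluations and a Nearly Optimal Algorithm

In this section the demands and capacities are given explicitly, and each cost function is accessed by evaluating it at chosen points.

### 5.1. Lower Bound on the Number of Evaluations

We construct an instance whose optimal plans pass through $\Omega(T^{K+2})$ different warehouse inventories in each of $\Omega(T)$ periods. Let $\eta=1/B$ and $N=B/2$. The horizon has five parts.

1. There are $B$ periods with the main inbound vehicle free, and then one with the main outbound vehicle free. They end in a state $(v-\sigma,\sigma)$ with $0\le\sigma\le C$.
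2. There are $B$ *waiting periods*, in which all vehicles are idle.
3. There are $N$ periods with the main outbound vehicle optional. They end in a state $(v-z,z)$, where $z-\sigma$ is a multiple of $C$.
4. There is a merging segment with $\Theta=\{(N-f)C+f/B: f=1,\dots,N\}$. We impose the rule $\operatorname{dist}(z,\Theta)$.
5. There is a closing segment, entered with $(0,v)$. We impose $v\ge NC$.

Every legal plan has $\sigma=f/B$ for some $f\in\{1,\dots,N\}$, and has $v\in\{NC,\dots,BC-1\}$. Every such pair $(f,v)$ occurs. By Lemmas 3 and 4, every function of $f$ and every function of $v$ is chargeable.

Charge $-(s^1_t)^2$ in each waiting period. At the end of part 3, charge $-\gamma(s^1_t)^2$, where $\gamma=1/(C-1/B)$. On legal plans these charges sum to
$$-B\Big(v-\frac fB\Big)^2-\gamma\Big(v-NC+\frac f\gamma\Big)^2.$$
The cross terms $2vf$ and $-2vf$ cancel, leaving a function of $v$ plus a function of $f$. Add charges that cancel these two functions, and apply Lemma 1 to the resulting charge. All legal plans of the instance obtained are optimal.

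**Theorem 2.** *Fix $m,n\ge1$ and $K=m+n$. Any algorithm that finds the optimal cost of $\mathcal P(m,n)$ for all increasing concave costs, with probability at least $2/3$, makes $\Omega(T^{K+3})$ expected evaluations on some instance. This also holds when outsourcing options are added.*

*Proof.* See Appendix B.

### 5.2. Algorithm for $\mathcal P(m,n)$

Now let $c_1,\dots,c_K$ be arbitrary capacities, and allow a fixed number of additional uncapacitated vehicles. Put $D_\tau=d_1+\dots+d_\tau$ and
$$Z=\Big\{D_\tau+\sum_{k=1}^Ka_kc_k:\ 0\le\tau\le T,\ a_k\in\mathbb Z,\ |a_k|\le T\Big\}\cap[0,D_T].$$
Then $|Z|=O(T^{K+1})$. Order the inbound shipments by period and then by vehicle, and do the same for the outbound shipments.

**Lemma 8.** *At a vertex of the feasible region, all partial sums of both shipment sequences belong to $Z$.*

*Proof.* Take the partial sums as variables. Each constraint compares a variable with some $D_\tau$, or compares the difference of two variables with $0$ or a capacity. Join two variables if a constraint on their difference is tight.

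Every component of this graph contains a variable equal to some $D_\tau$, since otherwise the component could be shifted slightly in both directions. A simple path from that variable crosses each shipment at most once. It therefore adds or subtracts each capacity at most $T$ times. □

The dynamic program has states $(X,Y)\in Z^2$, which record the cumulative inbound and outbound quantities. It starts from $(0,0)$ and processes the shipments of each period one at a time. An inbound shipment with capacity $c$ and cost $p$ gives the update
$$V'(X',Y)=\min\{V(X,Y)+p(X'-X):\ X\in Z,\ 0\le X'-X\le c\}.\tag{6}$$
An outbound shipment updates $Y$ in the same way. At the end of period $t$, states that violate $X\ge Y\ge D_t$ are discarded, and $h^1_t(X-Y)+h^2_t(Y-D_t)$ is added to the others. The answer is the final value of $(D_T,D_T)$.

**Remark 1.** We do not use Theorem 1(a) of the preprint of Kulkarni and Bansal, which allows one fractional production period per subplan. As stated there, it fails on a small instance. Let $T=2$, $C_p=3$, $C_r=2$ and $d=(0,4)$, and let the only cost be $s^1_1$. The unique optimum produces and ships 2 units in each period. The only subplan decomposition that spans the horizon is $[1,1,2,2]$, and it has two fractional production periods. We have not examined the journal version.

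**Theorem 3.** *For fixed $K$ and concave costs, $\mathcal P(m,n)$, with or without outsourcing options, can be solved with $O(T^{2K+3}\log T)$ arithmetic operations and $O(T^{K+3})$ evaluations.*

*Proof.* See Appendix C.

## 6. Concluding Remarks

For two-echelon lot-sizing with general concave costs and $K$ capacitated vehicles, at least one in each echelon, the best exponent lies between $2K+2$ and $2K+3$ under SETH. The number of evaluations needed is $\Theta(T^{K+3})$ unconditionally. Our instances use nonlinear holding costs, so the case of linear holding costs may be easier.

The remaining factor of $T$ has a concrete source. During the switches, the warehouse holds fewer than three truckloads, because Step 2 relies on the constraint $s^1_t\ge0$. The dynamic program must also handle inventories of order $T$ truckloads. We leave the following question open: *Can 2-ELS-PCTC with general concave costs be solved in $T^{6+o(1)}$ time?*

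## Appendices

### Appendix A: Proof of Theorem 1

Use the horizon and rules of Section 4. Give the $N^{K+1}$ assignments of the first group distinct codes in $U$, and the $N^K$ assignments of the second group distinct codes in $L$. Say that $u$ or $\ell$ *satisfies* a clause if it is the code of an assignment of its group that makes a literal of the clause true.

For each query outside the calibration session, impose two rules concerning its clause:

(a) if $\beta=1$, then $u$ satisfies the clause;

(b) if $\kappa=1$ and $\beta=0$, then $\ell$ satisfies the clause.

The indicators of violating (a) and (b) are chargeable by Lemmas 6 and 7. Let $F$ be minus the sum of the session bits outside the calibration session. It is affine in the shipments.

A legal plan exists. Take any $u\in U$ and $\ell\in L$, set the calibration query bits as Step 5 requires, and set all other bits to zero.

Suppose that a legal plan has $F\le-1$. Then some session outside the calibration session has $\kappa=1$. By (a) and (b), every clause not satisfied by that session's assignment is satisfied by $u$ or by $\ell$. So the formula is satisfiable.

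Conversely, take a satisfying assignment, and let $u$ and $\ell$ be the codes of its first two parts. In the session of its third part, set $\kappa=1$, and set $\beta=1$ exactly for the clauses that $u$ satisfies. Set the remaining bits as before. This gives a legal plan with $F=-1$.

The number of rounds is bounded, because the rules of each kind are imposed for all periods at once. Lemma 1 therefore gives an instance whose optimal cost is at most $\Gamma-1$ if the formula is satisfiable, and is $\Gamma$ otherwise.

We have $T=\Theta(B)=O(N(\mu+1))$. Each cost function has integer breakpoints in a range of length $O(B^{K+1})$, so the instance consists of $O(T^{K+2})$ numbers. There are $O(B)$ rules. Expanding the identities in Lemmas 2–7 writes each of them as a sum of $O(B\log B)$ concave terms. All costs can thus be tabulated with $O(B^{K+3}\log B)$ operations.

We may assume $\delta<1$, so that $K+3<2K+2-\delta$. An $O(T^{2K+2-\delta})$ time algorithm would then decide satisfiability in time
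$$N^{2K+2-\delta}\,\mathrm{poly}(\nu,\mu)=2^{(1-\delta/(2K+2))\nu}\,\mathrm{poly}(\nu,\mu),$$
contradicting SETH. □

### Appendix B: Proof of Theorem 2

Take the instance of Section 5.1. For a waiting period $t$, the function $h^1_t$ interpolates $-x^2$ plus a concave function at the multiples of $1/B$. Its second differences on this grid are therefore at most $-2/B^2$. Its slopes are at least 1 by the proof of Lemma 1.

Choose a waiting period $t$ and a value $\omega=v-f/B$ attained by a legal plan. Lower $h^1_t(\omega)$ by $1/B^2$ and interpolate again. The function remains increasing and concave, and it changes only on $(\omega-1/B,\omega+1/B)$. The optimal cost strictly decreases, because an optimal plan has $s^1_t=\omega$.

The values $\omega$ are distinct for distinct pairs $(f,v)$. Hence there are $B\cdot N\cdot(B-N)C=B^{K+3}/4$ perturbed instances. One evaluation distinguishes at most two of them from the original.

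Suppose that an algorithm makes $q$ expected evaluations on the original instance. Then some perturbation is detected with probability at most $8q/B^{K+3}$. When it is not detected, the algorithm, run with the same random choices, returns the same answer on both instances. Being correct on each with probability at least $2/3$ therefore requires $8q/B^{K+3}\ge1/3$. Since $T=\Theta(B)$, we get $q=\Omega(T^{K+3})$. □

### Appendix C: Proof of Theorem 3

Every complete path of the dynamic program is a feasible solution with the computed cost. A concave objective attains its minimum at a vertex, and by Lemma 8 every vertex is such a path. This proves correctness. An optimal solution is recovered by storing the minimizers.

Sort $Z$ once. Fix $Y$ in (6), and drop the sources $X$ with infinite value. Each remaining source reaches an interval of targets $X'$ in the sorted list. Split this interval into $O(\log T)$ dyadic intervals of positions.

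Each dyadic interval, together with the sources assigned to it, forms a fully defined matrix. For sources $X_1<X_2$ and targets $X_1'<X_2'$ in this matrix, concavity gives
$$p(X_1'-X_2)+p(X_2'-X_1)\le p(X_1'-X_1)+p(X_2'-X_2).$$
So the matrix is Monge when the sources are listed in decreasing order. All row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations (Aggarwal et al. 1987).

Update (6) thus takes $O(|Z|\log T)$ operations for each $Y$, and the outbound updates are symmetric. There are $O(T)$ updates, so the total is $O(T|Z|^2\log T)=O(T^{2K+3}\log T)$.

Every argument of a cost function is a difference of two elements of $Z$. It has the form $D_\tau-D_{\tau'}+\sum_ka_kc_k$ with $|a_k|\le2T$, which gives $O(T^{K+2})$ possibilities. Keep one representation of each element of $Z$, and store evaluated costs in an array indexed by the function and by $(\tau,\tau',a_1,\dots,a_K)$. There are $O(T)$ functions, so $O(T^{K+3})$ evaluations suffice. □
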